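\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\opn}[1]{\left\lVert#1\right\rVert_{\mathrm{op}}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fm}{\mathbf{m}}
\newcommand{\fn}{\mathbf{n}}
\newcommand{\fq}{\mathbf{q}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\fF}{\mathbf{F}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{\mathbb{S}^2}
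\newcommand{\bT}{\mathbb{T}^3}
\newcommand{\intD}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\title{A closed-form, rotationally invariant entropy closure of arbitrary order for the linear Boltzmann moment system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-based moment closures for radiation transport are hyperbolic, entropy dissipative, positive and rotationally invariant, but every evaluation requires the solution of an optimization problem. Convex neural network surrogates remove this cost and lose the rotational invariance. We show that a closed formula provides all four properties, in three dimensions and at every order $N$. The $(N+1)^2$ moments are arranged in a Hermitian matrix $U$ of size $N+1$, and the flux is $U^{1/2}\fX U^{1/2}$, where $\fX$ is a vector of scaled spin matrices. Evaluating it takes one small eigendecomposition and needs no training, quadrature or regularization parameter. All wave speeds are below the particle speed, and an upwind scheme preserves positivity and a cell entropy inequality on unstructured meshes. We also prove convergence to the kinetic equation. For smooth positive data of any size, the moment system has a classical solution on any given time interval once $N$ is large, with error of order $N^{-2}$. For arbitrary non-negative measures as data, the filtered, fully discrete scheme converges weakly at an algebraic rate.
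\end{abstract}

\noindent\textbf{Keywords:} Kinetic Theory $\cdot$ Moment Methods $\cdot$ Entropy Closure $\cdot$ Rotational Invariance $\cdot$ Matrix Quantization

\section{Introduction}

The transport of photons and neutrons through a medium is described by a kinetic equation for a density that depends on time, position and direction of flight. Resolving the direction is expensive, so large simulations retain only a few angular degrees of freedom. Their robustness then depends on how much structure the reduced model inherits. The relevant properties are conservation, positivity, entropy dissipation, hyperbolicity with physical wave speeds, and invariance under rotations.

Each of the two classical discretizations gives up one of them. Discrete ordinates (S$_N$) are positive but single out finitely many directions, which causes ray effects \cite{Lathrop}. The spherical harmonics closure (P$_N$) is rotationally invariant but produces negative densities. Filtering reduces the oscillations \cite{McClarrenHauck,FHK}, and positivity can be restored by an additional constrained optimization \cite{Laiu}.

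The entropy-based closure (M$_N$) \cite{Levermore} has all the properties on the list. However, it is defined through a convex optimization problem, which has to be solved in every cell at every time step and becomes ill-conditioned for anisotropic states \cite{AHT}. Regularization improves the conditioning \cite{AFH}, and at fixed $N$ the regularized solutions converge to sufficiently regular M$_N$ solutions \cite{AFG}. The $\varphi$-divergence closures of \cite{ACP} admit exact quadrature, but they still need a Newton iteration and do not enforce positivity. Explicit alternatives exist in slab geometry \cite{Schneider} and at low order \cite{LiLi}. The HMP$_N$ model \cite{LSZ} is explicit, hyperbolic and rotationally invariant at every order. It is not in conservation form, and its ansatz may change sign.

A more recent approach replaces the moment entropy by a convex neural network, which retains entropy dissipation and hyperbolicity \cite{PLH,SXFH}. Schotth\"ofer, Laiu, Frank and Hauck \cite{SLFH} combined it with a scale-invariant regularization and reached order four in two spatial dimensions. Their networks are not rotationally invariant. The post-processing with which they restore the symmetry destroys entropy dissipation and does not extend to three dimensions, and they leave open the construction of an efficient, rotationally invariant, entropy-based closure \cite[Section 6.2]{SLFH}. Learned gradient closures can be made hyperbolic \cite{Huang} and given correct wave-speed bounds \cite{KimLin} in two dimensions, at the expense of the conservation form.

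This work gives such a closure by an explicit formula. We take from \cite{AFH,PLH,SLFH} the idea that structure survives when the exact moment entropy is exchanged for another convex function and the moment constraints are relaxed. We choose the new entropy so that its dual problem can be solved by hand. Spherical harmonics of degree at most $N$ transform under rotations exactly like Hermitian matrices of size $N+1$. If the velocity integral in the dual problem is replaced by a matrix trace, the minimizer becomes a function of the moment matrix $U$, and the closed system reads
\[
\partial_t U+\nabla_\fx\cdot\big(U^{1/2}\fX U^{1/2}\big)=\sigma\Big(\frac{\tr U}{N+1}\,I-U\Big).
\]
We prove that this system has all the properties listed above (Theorem~\ref{thm_structure}), and that positivity and entropy dissipation carry over to a finite volume scheme (Theorem~\ref{thm_scheme}). We then prove convergence to the kinetic solution for smooth data (Theorem~\ref{thm_smooth}) and for measures (Theorem~\ref{thm_rough}). To our knowledge, no earlier explicit closure of arbitrary order on the sphere combines these properties.

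The correspondence between harmonics and matrices is classical \cite{Berezin,Hoppe,VGB} and underlies Zeitlin's discretization of the Euler equations \cite{Zeitlin,ModinViviani}. There the matrix commutator approximates a Poisson bracket. Here the symmetrized product approximates the pointwise product, and the commutator is an error to be controlled.

\section{Entropy-based moment closures}\label{sec_background}

\subsection{Kinetic equation}

Let $\bT=(\mathbb{R}/\mathbb{Z})^3$, and let $\inner{\cdot}$ denote the \emph{average} over $\fv\in\bS$. We study
\begin{equation}\label{eq_kinetic}
\partial_t f+\fv\cdot\nabla_\fx f=Q(f),\qquad Q(f)=\sigma(\fx)\big(\inner{f}-f\big),
\end{equation}
with a smooth scattering coefficient $\sigma\geq0$ on $\bT$. Solutions conserve mass, preserve smoothness and lower bounds, and dissipate $\inner{\eta(f)}$ for every convex $\eta$.

\subsection{Closures and their structure}

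Let $\cY_l$ be the real spherical harmonics of degree $l$. Fix $N\geq1$, and let $\fm$ be a basis of $\cY_0\oplus\dots\oplus\cY_N$ consisting of such harmonics, with $\inner{\fm\otimes\fm}=I$ and $m_0=1$. The moments $\fu=\inner{\fm f}$ satisfy
\begin{equation}\label{eq_moments}
\partial_t\fu+\nabla_\fx\cdot\inner{\fv\otimes\fm f}=\inner{\fm Q(f)}.
\end{equation}
The right-hand side depends only on $\fu$. A closure replaces the flux by a function $\fF(\fu)$. In the M$_N$ closure, with $\eta_*$ the Legendre dual of $\eta$,
\begin{equation}\label{eq_MN}
\balpha_\fu=\underset{\balpha}{\operatorname{argmin}}\big\{\inner{\eta_*(\balpha\cdot\fm)}-\balpha\cdot\fu\big\},
\qquad
F_i(\fu)=\nabla_\balpha\inner{v_i\,\eta_*(\balpha\cdot\fm)}\big|_{\balpha=\balpha_\fu}.
\end{equation}
We call a closure \emph{positive} on a convex cone $\mathcal C$ of moment vectors if
\begin{equation}\label{eq_splitting}
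\fu\pm\fn\cdot\fF(\fu)\in\mathcal C\qquad\text{for all }\fu\in\mathcal C,\ \fn\in\bS.
\end{equation}
This is the standard condition under which Lax--Friedrichs type schemes preserve $\mathcal C$ \cite{PerthameShu}. When $\eta_*'\geq0$, the M$_N$ closure satisfies it on the realizable cone, because $1\pm\fn\cdot\fv\geq0$. A positive, rotationally invariant closure has to be nonlinear.

\begin{proposition}\label{prop_linear}
Let $\mathcal C$ be a closed convex cone with non-empty interior that contains no line. If $\fF$ is linear, equivariant under rotations and satisfies \eqref{eq_splitting}, then $\fF=0$.
\end{proposition}
\begin{proof}
Let $\fu$ span an extreme ray of $\mathcal C$. The vectors $\fu\pm F_i(\fu)\in\mathcal C$ add up to $2\fu$, so $F_i(\fu)=w_i\fu$ for some $\mathbf w\in\mathbb{R}^3$. By equivariance, every rotation of $\mathbf w$ is a joint eigenvalue of $F_1,F_2,F_3$. There are only finitely many of these, so $\mathbf w=0$. The extreme rays span the whole space.
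\end{proof}

\subsection{Moments as Hermitian matrices}

Set $d=N+1$ and $\tau=d^{-1}\tr$. Let $\cH$ be the real space of Hermitian $d\times d$ matrices with inner product $\tau(AB)$, and let $\cK\subset\cH$ be the cone of positive semidefinite matrices. We write $\norm{A}=\tau(A^*A)^{1/2}$, denote the operator norm by $\opn{A}$, and put $A\circ B=\frac12(AB+BA)$. We frequently use
\begin{equation}\label{eq_norms}
\norm{AB},\norm{BA}\leq\opn{A}\norm{B},\qquad
\opn{A}\leq\sqrt d\,\norm{A},\qquad
|\tau(AU)|\leq\opn{A}\tau(U)\quad(U\in\cK).
\end{equation}

Let $J_1,J_2,J_3\in\cH$ be the standard spin matrices of spin $N/2$. Thus $[J_1,J_2]=\ii J_3$ and cyclically, $J_3$ is diagonal, $J_1$ is real and $J_2$ is imaginary. Define
\begin{equation}
X_i=\frac{2J_i}{\sqrt{N(N+2)}},\qquad
\mu_a=\frac{2a-N}{\sqrt{N(N+2)}}\quad(a=0,\dots,N),\qquad
c_N=\mu_N=\sqrt{\frac{N}{N+2}}.
\end{equation}
Then $\sum_iX_i^2=I$ and $\tau(X_iX_k)=\delta_{ik}/3$. For every $\fn\in\bS$, the matrix $\fn\cdot\fX$ has the eigenvalues $\mu_0,\dots,\mu_N$.

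For each $O\in\mathrm{O}(3)$ there is a unitary or antiunitary map $\pi_O$ with $\pi_O(\fn\cdot\fX)\pi_O^{-1}=(O\fn)\cdot\fX$. For rotations it is given by the spin representation, and for the reflection $v_2\mapsto-v_2$ by complex conjugation.

Let $p_0,\dots,p_N$ be the orthonormal polynomials, with positive leading coefficients, of the uniform probability measure on $\{\mu_0,\dots,\mu_N\}$. Let $L_l$ be the Legendre polynomials, scaled so that $\inner{L_l(v_3)^2}=1$.

\begin{lemma}\label{lem_W}
There is a unique linear map $W\colon L^2(\bS)\to\cH$ that vanishes on the orthogonal complement of $\cY_0\oplus\dots\oplus\cY_N$ and satisfies
\[
W\big(L_l(\fn\cdot\fv)\big)=p_l(\fn\cdot\fX)\qquad(0\leq l\leq N,\ \fn\in\bS).
\]
It maps $\cY_0\oplus\dots\oplus\cY_N$ isometrically onto $\cH$, and $W\big(g(O^{-1}\cdot)\big)=\pi_O(Wg)\pi_O^{-1}$. Moreover $W1=I$, $Wv_i=X_i$, and with an absolute constant $C$,
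\begin{equation}\label{eq_jordan_X}
\norm{X_i\circ Wg-W(v_ig)}\leq CN^{-2}\norm{g}_{H^2(\bS)}.
\end{equation}
\end{lemma}
\begin{proof}
See \ref{pf_W}.
\end{proof}

The map $W$ is the Stratonovich--Weyl correspondence \cite{VGB}. By equivariance it transforms the Laplacian of the sphere into $\Delta_N=-\sum_i[J_i,[J_i,\cdot\,]]$.

\begin{definition}
The moment matrix of $\fu$ is $U=W(\fu\cdot\fm)$. With $P(\fv)$ the orthogonal projector onto the eigenvector of $\fv\cdot\fX$ for the eigenvalue $c_N$, the kinetic density of $U$ is
\begin{equation}
f_U(\fv)=\tr\big(UP(\fv)\big).
\end{equation}
For $U\in\cK$ we also set $\cI(U)=\sum_i\lVert[J_i,U^{1/2}]\rVert^2$.
\end{definition}

Passing from $\fu$ to $U$ is an orthogonal change of basis. The particle density is $u_0=\tau(U)$ and the current is $\fq=\tau(\fX U)$. The function $f_U$ is Berezin's covariant symbol \cite{Berezin}, and $\cI$ is a Wigner--Yanase skew information \cite{WY}.

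By Schur's lemma, $d\inner{P}=I$ and $f_{Wg}=\Lambda g$, where $\Lambda$ acts on $\cY_l$ by a scalar $\lambda_l$. We have $\lambda_l=p_l(c_N)/L_l(1)>0$ for $l\leq N$ and $\lambda_l=0$ for $l>N$. Hence $f_U$ is a polynomial of degree at most $N$ that determines $U$ and has average $u_0$. \emph{If $U\in\cK$, then $f_U\geq0$ on the whole sphere.}

The next lemma collects the approximation properties of $W$. Estimates of the types (a)--(c) are well known in quantization theory \cite{BMS}. We include a direct proof of the versions needed here.

\begin{lemma}\label{lem_calculus}
Write $|g|=\norm{g}_{C^{12}(\bS)}$. There is an absolute constant $C$ such that for all smooth $g,\varphi$ and all $U\in\cK$,
\begin{enumerate}
\item[(a)] $\opn{Wg}\leq C|g|$;
\item[(b)] $\norm{W\varphi\circ Wg-W(\varphi g)}\leq CN^{-2}|\varphi||g|$;
\item[(c)] $\norm{f_{Wg}-g}_{L^\infty}+\opn{d\inner{gP}-Wg}\leq CN^{-1}|g|$;
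\item[(d)] $\big|\tau\big(Wg\,U^{1/2}X_iU^{1/2}\big)-\tau\big(W(v_ig)\,U\big)\big|\leq C|g|\big(N^{-3/2}\tau(U)+N^{-2}\cI(U)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{pf_calculus}.
\end{proof}

\section{The square-root closure}\label{sec_closure}

\subsection{An entropy with an explicit dual solution}

Take the kinetic entropy $\eta(f)=-2\sqrt f$, for which $\eta_*(z)=-1/z$ on $z<0$. With $a=-\balpha\cdot\fm$ and $A=Wa$, the objective in \eqref{eq_MN} is $\inner{a^{-1}}+\tau(AU)$, and the flux potential is $\inner{v_ia^{-1}}$. We replace the two velocity averages by $\tau(A^{-1})$ and $\tau(X_iA^{-1})$.

The modified problem is solved by completing a square. For $S\in\cH$ and positive definite $A$,
\begin{equation}\label{eq_square}
SAS+A^{-1}-2S=(S-A^{-1})A(S-A^{-1})\geq0.
\end{equation}
Choosing $S=U^{1/2}$, and $A=(S+\epsilon I)^{-1}$ with $\epsilon\to0$ for the reverse inequality, we obtain
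\begin{equation}\label{eq_dual}
\inf_{A>0}\big\{\tau(A^{-1})+\tau(AU)\big\}=2\tau(U^{1/2})\qquad(U\in\cK).
\end{equation}
For $U>0$ the minimizer is $A=U^{-1/2}$. The gradient of $\tau(X_iA^{-1})$ with respect to $-A$ is $A^{-1}X_iA^{-1}$, which leads to the following definition.

\begin{definition}
The square-root closure of order $N$ is the system
\begin{equation}\label{eq_system}
\partial_tU+\sum_{i=1}^3\partial_{x_i}F_i(U)=Q_N(U),\qquad
F_i(U)=U^{1/2}X_iU^{1/2},\qquad
Q_N(U)=\sigma\big(\tau(U)I-U\big),
\end{equation}
for $U(t,\fx)\in\cK$. Its entropy and entropy flux are
\begin{equation}
h(U)=-2\tau(U^{1/2}),\qquad \mathbf j(U)=-2\tau(\fX U^{1/2}).
\end{equation}
\end{definition}

Since $Q_NW=WQ$, the collision term is exactly that of \eqref{eq_moments}. The flux is smooth in the interior of $\cK$. Both $\fF$ and $h$ are continuous on the closed cone, so no regularization is needed at its boundary.

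\subsection{Properties of the square-root closure}

\begin{theorem}\label{thm_structure}
For every $N\geq1$, the system \eqref{eq_system} has the following properties.
\begin{enumerate}
\item[(i)] \emph{Invariance.} We have $\fF(\lambda U)=\lambda\fF(U)$ for $\lambda\geq0$. For all $O\in\mathrm O(3)$,
\[
(O\fn)\cdot\fF(\pi_OU\pi_O^{-1})=\pi_O\big(\fn\cdot\fF(U)\big)\pi_O^{-1},\qquad h(\pi_OU\pi_O^{-1})=h(U).
\]
\item[(ii)] \emph{Entropy dissipation.} The function $h$ is convex on $\cK$, with positive definite Hessian at every $U>0$. Classical solutions with $U>0$ satisfy
\[
\partial_th(U)+\nabla_\fx\cdot\mathbf j(U)=-\sigma\big(\tau(U)\,\tau(U^{-1/2})-\tau(U^{1/2})\big)\leq0.
\]
Where $\sigma>0$, equality holds exactly for the isotropic states $U=u_0I$.
\item[(iii)] \emph{Hyperbolicity.} At every $U>0$, the Hessian of $h$ symmetrizes the system. The characteristic speeds in all directions lie in $[-c_N,c_N]\subset(-1,1)$.
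\item[(iv)] \emph{Positivity.} If $U\in\cK$ and $\fn\in\bS$, then $U\pm\fn\cdot\fF(U)\in\cK$.
\item[(v)] \emph{Conservation.} The mass balance $\partial_tu_0+\nabla_\fx\cdot\fq=0$ is exact. The pressure tensor $\tau(X_iF_k(U))$ is symmetric and positive semidefinite, and it equals $\frac13u_0\delta_{ik}$ at isotropic states.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{pf_structure}.
\end{proof}

By (v), the formal diffusion limit has the correct coefficient $1/(3\sigma)$ at every order.

\paragraph{Cost.}
By equivariance, $W$ maps harmonics of azimuthal order $\pm k$ to matrices supported on the $k$-th upper and lower diagonals. The change of basis therefore costs $O(N^3)$ operations. The eigendecomposition that gives $U^{1/2}$ has the same cost. For comparison, one dense Newton step for \eqref{eq_MN} factorizes a matrix of size $(N+1)^2$ and costs $O(N^6)$.

\paragraph{Reduced geometries.}
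If $f$ is independent of $x_2$ and even in $v_2$, then $U$ is real symmetric and has the usual $(N+1)(N+2)/2$ independent entries. In two dimensions, the closure of order four thus requires the square root of a real $5\times5$ matrix.

In slab geometry with axis $\fn$, the matrix $U$ commutes with $\fn\cdot\fX$. Then \eqref{eq_system} is the linear discrete ordinates system with nodes $\mu_a$ and equal weights. The closure reproduces this system for every axis $\fn$ at once.

\section{Numerical solver}\label{sec_solver}

Divide $\bT$ into polyhedral cells $K$ with volume $|K|$ and surface area $|\partial K|$. For a neighbor $L$ of $K$, let $\fn_{KL}$ be the outward normal of the common face, scaled by its area. Let $X^\pm_{KL}\in\cK$ be the positive and negative parts of $\fn_{KL}\cdot\fX=X_{KL}^+-X_{KL}^-$. They depend only on the mesh, and $X_{KL}^-=X_{LK}^+$.

With $S_K=(U_K^k)^{1/2}$, a time step consists of upwind transport followed by implicit relaxation:
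\begin{align}
\widetilde U_K&=U_K^k-\frac{\Delta t}{|K|}\sum_L\big(S_KX_{KL}^+S_K-S_LX_{KL}^-S_L\big),\label{eq_transport}\\
U_K^{k+1}&=\widetilde U_K+\Delta t\,\mathcal L_KU_K^{k+1},\qquad
\mathcal L_KU=\sigma(\fx_K)\big(\tau(U)I-U\big)+\nu\Delta_NU.\label{eq_relax}
\end{align}
Here $\fx_K$ is the cell center, and $\nu\geq0$ is the strength of an optional filter of the kind used for P$_N$ \cite{McClarrenHauck,FHK}. Step \eqref{eq_relax} simply divides the moments of degree $l\geq1$ by $1+\Delta t\,(\sigma(\fx_K)+\nu l(l+1))$.

\begin{theorem}\label{thm_scheme}
Let $N\geq1$, $\nu\geq0$, and $\Delta t\,|\partial K|\leq2|K|$ for all cells. If all $U_K^k$ lie in $\cK$, then so do all $U_K^{k+1}$, and the mass $\sum_K|K|\tau(U_K^k)$ is conserved. With the conservative entropy flux $j_{KL}=-2\tau(X_{KL}^+S_K-X_{KL}^-S_L)$,
\begin{equation}\label{eq_cell_entropy}
h(U_K^{k+1})+\frac{2\nu\Delta t\,\cI(U_K^{k+1})}{\big(d\,\tau(U_K^{k+1})\big)^{1/2}}
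\leq h(U_K^k)-\frac{\Delta t}{|K|}\sum_Lj_{KL},
\end{equation}
where the quotient is read as zero if $U_K^{k+1}=0$. Furthermore,
\begin{equation}\label{eq_skew_bound}
4\nu\Delta t\,\cI(U_K^{k+1})\leq\tau(U_K^{k+1})\log d.
\end{equation}
\end{theorem}
\begin{proof}
See \ref{pf_scheme}.
\end{proof}

The time step restriction does not depend on $N$, on $\sigma$ or on the solution. Vacuum and singular matrices are allowed, and no limiter is used.

\section{Convergence to the kinetic solution}\label{sec_convergence}

\subsection{Smooth data}

System \eqref{eq_system} is quasilinear, so general theory provides classical solutions only for a short time. We show that their lifespan tends to infinity with $N$, without any smallness assumption and without a filter.

\begin{theorem}\label{thm_smooth}
Let $f$ solve \eqref{eq_kinetic} with smooth initial datum $f_0>0$ on $\bT\times\bS$. Let $T>0$ and let $s\geq3$ be an integer. There are $N_0$ and $C$, depending only on $f_0,\sigma,T,s$, such that for $N\geq N_0$ the system \eqref{eq_system} with $U(0)=Wf_0$ has a unique smooth solution $U=W(\fu\cdot\fm)>0$ on $[0,T]$. For $0\leq t\leq T$ it satisfies
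\begin{equation}\label{eq_rate}
\norm{\fu(t)\cdot\fm-f(t)}_{H^s(\bT;L^2(\bS))}\leq CN^{-2},\qquad
\norm{f_{U(t)}-f(t)}_{L^\infty(\bT\times\bS)}\leq CN^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
See \ref{pf_smooth}.
\end{proof}

The rate $N^{-2}$ is sharp. For $\sigma=0$ and $f_0=2+\cos(2\pi x_3)$, the exact density at $t=\frac12$ equals $2$. The slab reduction gives $u_0=2+\tau(\cos\pi X_3)\cos(2\pi x_3)$, and
\[
\tau(\cos\pi X_3)=\frac{\sin\big(\pi d/\sqrt{d^2-1}\big)}{d\,\sin\big(\pi/\sqrt{d^2-1}\big)}\sim-\frac1{2N^2}.
\]

\subsection{Arbitrary non-negative data}

Benchmarks such as the line source involve vacuum and singular data. Let $f_0$ now be any probability measure on $\bT\times\bS$, and let $f(t)$ be the corresponding measure solution of \eqref{eq_kinetic}. We start the scheme from
\begin{equation}\label{eq_init}
U_K^0=\frac d{|K|}\int_{K\times\bS}P(\fv)\intD f_0\in\cK,
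\end{equation}
where the cells are taken half-open. Its output at $t_k=k\Delta t$ is the non-negative density $f^k(\fx,\fv)=f_{U_K^k}(\fv)$, $\fx\in K$.

\begin{theorem}\label{thm_rough}
Consider \eqref{eq_transport}, \eqref{eq_relax} and \eqref{eq_init} on a cubic mesh of width $\Delta x$, with $\Delta t\leq\Delta x/3$ and $\nu>0$. Let $T>0$, and let $u_{\max}$ be the largest value of $\tau(U_K^k)$ over all cells and all $t_k\leq T$. For every $\varphi\in C^\infty(\bT\times\bS)$ and $t_k\leq T$,
\begin{equation}\label{eq_rough}
\left|\int_{\bT}\inner{\varphi f^k}\intD\fx-\int\varphi\intD f(t_k)\right|
\leq C\left(\Delta x+\nu+\frac1N+\frac1{\nu N^2}\min\left\{\frac{\log(N+1)}{\Delta t},\sqrt{Nu_{\max}}\right\}\right),
\end{equation}
where $C$ depends only on $\varphi$, $\sigma$ and $T$.
\end{theorem}
\begin{proof}
See \ref{pf_rough}.
\end{proof}

If $\nu$, $\Delta x$ and $\Delta t$ are all of order $N^{-2/3}$, the error is $O(N^{-2/3}\log N)$, uniformly over all initial measures. This assumes nothing about existence or regularity of solutions to \eqref{eq_system}. The second term in the minimum applies on arbitrarily fine meshes. For $\nu=N^{-3/4}$ it gives the bound $C(\Delta x+N^{-3/4}\sqrt{u_{\max}})$, in which $u_{\max}$ can be read off from the computation.

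\section{Summary and conclusion}

Replacing the velocity integral in the dual entropy problem by a matrix trace gives an explicit closure of arbitrary order. It is conservative, symmetrizable hyperbolic with physical wave speeds, entropy dissipative, positive, and invariant under rotations and scaling. The resulting hierarchy converges to the kinetic equation. This provides the closure asked for in \cite{SLFH}, also in three dimensions.

The construction has a price. Like the regularized and learned entropy closures, it modifies the fluxes of lower moments as well as the highest ones. It is second-order rather than spectrally accurate. Its entropy approximates $-2\langle\sqrt f\rangle$ and not the Maxwell--Boltzmann entropy. Its state space $\cK$ differs from the realizable cone: since $|\fq|\leq c_Nu_0$ on $\cK$, perfect beams are reached only as $N\to\infty$. Our analysis covers periodic problems with isotropic scattering. Boundary conditions, anisotropic kernels and a numerical comparison at low order remain to be studied.

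\appendix

\section{Additional material to Section~\ref{sec_background}}

\subsection{Proof of Lemma~\ref{lem_W}}\label{pf_W}

\begin{proof}
By the Clebsch--Gordan formula, $\cH=\cH_0\oplus\dots\oplus\cH_N$ under rotations, with $\cH_l$ isomorphic to $\cY_l$. The diagonal matrices are those fixed by rotations about the third axis, so each $\cH_l$ contains exactly one line of them.

The span of the matrices $(\xi\cdot\fX)^k$, with $\xi\in\mathbb{R}^3$ and $k\leq l$, is an equivariant image of the polynomials of degree at most $l$ on $\mathbb{R}^3$. It therefore lies in $\cH_0\oplus\dots\oplus\cH_l$. Counting dimensions, the diagonal matrices in this sum are the polynomials of degree at most $l$ in $X_3$. By orthogonality, $p_l(X_3)\in\cH_l$.

Define $W$ on $\cY_l$ as the rotation equivariant isometry onto $\cH_l$ that sends $L_l(v_3)$ to $p_l(X_3)$. It sends $L_l(\fn\cdot\fv)$ to $p_l(\fn\cdot\fX)$ for all $\fn$. These functions span $\cY_l$, which gives uniqueness and equivariance under all of $\mathrm O(3)$. Since $p_0=L_0=1$ and $p_1(x)=L_1(x)=\sqrt3\,x$, we have $W1=I$ and $Wv_i=X_i$.

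The $p_l$ are rescaled discrete Chebyshev polynomials. Their recurrence on the nodes $\mu_a$ and that of the Legendre polynomials are \cite[Section 1.5]{Gautschi}
\begin{equation}\label{eq_recurrence}
xp_l=\theta_{l+1}a_{l+1}p_{l+1}+\theta_la_lp_{l-1},\qquad
xL_l=a_{l+1}L_{l+1}+a_lL_{l-1},
\end{equation}
where $a_0=0$ and, for $l\geq1$,
\[
a_l=\frac{l}{\sqrt{4l^2-1}},\qquad \theta_l=\left(\frac{\max\{d^2-l^2,0\}}{d^2-1}\right)^{1/2}.
\]
For $l\leq N$, consider the equivariant map $(\xi,g)\mapsto(\xi\cdot\fX)\circ Wg$ on $\mathbb{R}^3\otimes\cY_l$. This tensor product contains only the degrees $l-1$, $l$ and $l+1$, each at most once. For fixed $\xi$, the component $\cH_l\to\cH_l$ of the map is thus a multiple of an infinitesimal rotation and hence skew. It is also symmetric, because $A\mapsto(\xi\cdot\fX)\circ A$ is symmetric on $\cH$. So it vanishes.

The other two components are multiples of the corresponding components of $W((\xi\cdot\fv)g)$, and \eqref{eq_recurrence} determines the factors. With $\Pi_l$ the projection onto $\cY_l$,
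\[
X_i\circ Wg=W\big(\theta_{l+1}\Pi_{l+1}(v_ig)+\theta_l\Pi_{l-1}(v_ig)\big)\qquad(g\in\cY_l),
\]
where the second term is absent for $l=0$. For $l>N$ both sides vanish. Since $0\leq1-\theta_l\leq1-\theta_l^2\leq l^2/N^2$ for all $l\geq1$, summing over $l$ and using orthogonality gives \eqref{eq_jordan_X}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_calculus}}\label{pf_calculus}

\begin{proof}
Extend $W$ complex linearly. Fix $\xi\in\mathbb{R}^3$ and put $Y=\xi\cdot\fX$, $G=Wg$ and $Z(t)=W(e^{\ii t\xi\cdot\fv}g)$. By \eqref{eq_jordan_X}, for $0\leq t\leq1$,
\[
\norm{Z'-\ii Y\circ Z}\leq C\delta,\qquad \delta:=N^{-2}(1+|\xi|)^3\norm{g}_{C^2}.
\]
The equation $Z'=\ii Y\circ Z$ has the isometric flow $Z\mapsto e^{\ii tY/2}Ze^{\ii tY/2}$. Duhamel's formula therefore gives $\lVert Z(1)-e^{\ii Y/2}Ge^{\ii Y/2}\rVert\leq C\delta$.

With the self-adjoint operator $\mathrm{ad}_Y=[Y,\cdot\,]$, we have
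\[
e^{\ii Y}\circ G=e^{\ii Y/2}\big(\cos(\tfrac12\mathrm{ad}_Y)G\big)e^{\ii Y/2},\qquad
\norm{\cos(\tfrac12\mathrm{ad}_Y)G-G}\leq\tfrac18\norm{\mathrm{ad}_Y^2G}\leq C\delta.
\]
The last step holds because $W$ transforms infinitesimal rotations into commutators with the $\ii J_i$, and $X_i$ is $J_i$ times a factor at most $2/N$. Hence
\begin{equation}\label{eq_plane_wave}
\norm{e^{\ii\xi\cdot\fX}\circ Wg-W(e^{\ii\xi\cdot\fv}g)}\leq CN^{-2}(1+|\xi|)^3\norm{g}_{C^2}.
\end{equation}

\emph{Parts (a) and (b).} Extend $\varphi$ to $\mathbb{R}^3$, constant along rays and multiplied by a fixed radial cutoff supported near $\bS$. Then $\varphi(\fv)=\int\hat\varphi(\xi)e^{\ii\xi\cdot\fv}\intD\xi$, and $\int(1+|\xi|)^3|\hat\varphi|\intD\xi\leq C\norm{\varphi}_{C^5}$ by the Cauchy--Schwarz inequality. Set
\[
\Op\varphi=\int\hat\varphi(\xi)e^{\ii\xi\cdot\fX}\intD\xi,\qquad\text{so that}\quad\opn{\Op\varphi}\leq C\norm{\varphi}_{C^5}.
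\]
Integrating \eqref{eq_plane_wave} gives
\begin{equation}\label{eq_op_product}
\norm{\Op\varphi\circ Wg-W(\varphi g)}\leq CN^{-2}\norm{\varphi}_{C^5}\norm{g}_{C^2}.
\end{equation}
For $g=1$, this and \eqref{eq_norms} yield
\begin{equation}\label{eq_op_W}
\norm{\Op\varphi-W\varphi}\leq CN^{-2}\norm{\varphi}_{C^5},\qquad
\opn{\Op\varphi-W\varphi}\leq CN^{-3/2}\norm{\varphi}_{C^5}.
\end{equation}
This proves (a), even with the $C^5$ norm. Part (b) follows from (a), \eqref{eq_op_product} and \eqref{eq_op_W}.

\emph{Part (c).} By symmetry, $\tr(P(\fv)\fX)=c_N\fv$, so $\sum_i\tr\big(P(\fv)(X_i-c_Nv_i)^2\big)=1-c_N^2=2/(N+2)$. The spectral measure of $\xi\cdot\fX$ in the state $P(\fv)$ thus has mean $c_N\xi\cdot\fv$ and variance at most $(1-c_N^2)|\xi|^2$. Taylor's formula gives
\[
\big|\tr\big(P(\fv)e^{\ii\xi\cdot\fX}\big)-e^{\ii\xi\cdot\fv}\big|\leq(1-c_N)|\xi|+\tfrac12(1-c_N^2)|\xi|^2.
\]
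Together with \eqref{eq_op_W}, this shows $\norm{\Lambda g-g}_{L^\infty}\leq CN^{-1}\norm{g}_{C^5}$, which is the first bound.

Taking $g\in\cY_l$ and using Bernstein's inequality, we find $|\lambda_l-1|\leq CN^{-1}(1+l)^5$. For all $U\in\cH$ we have $\tau(d\inner{gP}U)=\inner{gf_U}=\tau(W(\Lambda g)U)$, so $d\inner{gP}=W\Lambda g$. Therefore
\[
\opn{d\inner{gP}-Wg}\leq C\norm{\Lambda g-g}_{C^5}\leq C\norm{\Lambda g-g}_{H^7}\leq CN^{-1}\norm{g}_{H^{12}}.
\]

\emph{Part (d).} Let $S=U^{1/2}$. Cyclicity of the trace gives
\[
\tau(GSX_iS)-\tau\big((G\circ X_i)U\big)=\tfrac12\tau\big([G,S][X_i,S]\big).
\]
Replace $G\circ X_i$ by $W(v_ig)$ on the left and $G$ by $\Op g$ on the right. By \eqref{eq_norms}, \eqref{eq_jordan_X} and \eqref{eq_op_W}, the error is at most $CN^{-3/2}|g|\tau(U)$. Finally,
\[
\lVert[e^{\ii\xi\cdot\fX},S]\rVert\leq\norm{[\xi\cdot\fX,S]}\leq2N^{-1}|\xi|\,\cI(U)^{1/2},
\]
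so that $\norm{[\Op g,S]}\,\norm{[X_i,S]}\leq C|g|N^{-2}\cI(U)$.
\end{proof}

\section{Additional material to Sections~\ref{sec_closure} and~\ref{sec_solver}}

From here on we write $X_0=I$, $\partial_0=\partial_t$, $\partial_i=\partial_{x_i}$, and
\[
\cB_\mu(A,B)=AX_\mu B+BX_\mu A\qquad(\mu=0,\dots,3).
\]

\subsection{Proof of Theorem~\ref{thm_structure}}\label{pf_structure}

\begin{proof}
Let $S=U^{1/2}$. Homogeneity of $\fF$ is clear. Conjugation by $\pi_O$ preserves products, square roots and traces of Hermitian matrices, which gives (i). Part (iv) is the identity $U\pm\fn\cdot\fF(U)=S(I\pm\fn\cdot\fX)S$.

For (v), note that $\tau(F_i(U))=\tau(X_iU)$ and $\tau(Q_N(U))=0$. The tensor $\tau(X_iSX_kS)$ is symmetric, and its quadratic form at $\xi$ is $\lVert S^{1/2}(\xi\cdot\fX)S^{1/2}\rVert^2$. At $U=u_0I$ it equals $u_0\tau(X_iX_k)$.

By \eqref{eq_dual}, $h$ is a supremum of affine functions and hence convex. Now let $S>0$ and $A=S^{-1}$. A variation $V\in\cH$ of $S$ changes $U$ by $\cB_0(S,V)$ and $F_i$ by $\cB_i(S,V)$, to first order. The map $V\mapsto\cB_0(S,V)$ is invertible. By cyclicity of the trace, for $V,Z\in\cH$,
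\begin{align}
\tau\big(A\,\cB_\mu(S,V)\big)&=2\tau(X_\mu V),\label{eq_first}\\
\tau\big(AVA\,\cB_\mu(S,Z)\big)&=\tau\big(X_\mu(VAZ+ZAV)\big).\label{eq_second}
\end{align}

For $\mu=0$, \eqref{eq_first} says that $\nabla h=-A$. For $\mu=i$, it says that $j_i$ is the corresponding entropy flux. The entropy source is $-\tau(AQ_N(U))=-\sigma(\tau(S^2)\tau(S^{-1})-\tau(S))$. We have $\tau(S^2)\geq\tau(S)^2$ and $\tau(S^{-1})\geq1/\tau(S)$, with equality only for scalar $S$. This proves the dissipation law and its equality case.

The variation of $\nabla h$ induced by $V$ is $AVA$. Thus the left-hand side of \eqref{eq_second} is the bilinear form of $\nabla^2h$ for $\mu=0$, and of $\nabla^2h\,F_i'$ for $\mu=i$, evaluated at the variations of $U$ induced by $V$ and $Z$. The right-hand side is symmetric in $V$ and $Z$. For $\mu=0$ and $Z=V\neq0$ it equals $2\tau(VAV)>0$. Hence $\nabla^2h$ is a positive definite symmetrizer.

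Every characteristic speed in the direction $\fn$ is a value of the Rayleigh quotient $\tau((\fn\cdot\fX)VAV)/\tau(VAV)$. Since $VAV\in\cK$, its modulus is at most $c_N$. This completes (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_scheme}}\label{pf_scheme}

\begin{proof}
Mass is conserved because the numerical flux is antisymmetric in $K,L$ and $\tau(\mathcal L_KU)=0$.

\emph{Transport.} Fix $K$. Since $\sum_L\fn_{KL}=0$,
\[
\sum_LX_{KL}^+=\sum_LX_{KL}^-=\frac12\sum_L(X_{KL}^++X_{KL}^-)\leq\frac12|\partial K|\,I.
\]
Put $\Omega_L=\frac{\Delta t}{|K|}X_{KL}^-$ for the neighbors of $K$, and $\Omega_K=I-\frac{\Delta t}{|K|}\sum_LX_{KL}^+$. By the time step restriction, all these matrices lie in $\cK$. With $M$ running over $K$ and its neighbors,
\[
\sum_M\Omega_M=I,\qquad \widetilde U_K=\sum_MS_M\Omega_MS_M\in\cK.
\]
For every $A>0$, \eqref{eq_square} gives
\[
\tau(A^{-1})+\tau(A\widetilde U_K)=\sum_M\tau\big(\Omega_M(A^{-1}+S_MAS_M)\big)\geq2\sum_M\tau(\Omega_MS_M).
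\]
Taking the infimum over $A$ and using \eqref{eq_dual}, we obtain
\begin{equation}\label{eq_transport_entropy}
h(\widetilde U_K)\leq-2\sum_M\tau(\Omega_MS_M)=h(U_K^k)-\frac{\Delta t}{|K|}\sum_Lj_{KL}.
\end{equation}

\emph{Relaxation.} Write $U=U_K^{k+1}$. Let $\psi$ be a unit eigenvector for its smallest eigenvalue $\omega$. Then
\[
\psi^*(\mathcal L_KU)\psi=\sigma(\fx_K)\big(\tau(U)-\omega\big)+2\nu\sum_i(J_i\psi)^*(U-\omega I)J_i\psi\geq0.
\]
By \eqref{eq_relax}, $\omega\geq\psi^*\widetilde U_K\psi\geq0$, so $U\in\cK$.

For the remaining claims we may assume $U,\widetilde U_K>0$. Indeed, \eqref{eq_relax} is unchanged if $\epsilon I$ is added to both, and we can then let $\epsilon\to0$. Klein's inequality \cite{Carlen} states that $\tau(\eta(B))-\tau(\eta(U))\geq\tau(\eta'(U)(B-U))$ for $B,U>0$ and differentiable convex $\eta$. We apply it to $B=\widetilde U_K=U-\Delta t\,\mathcal L_KU$. Scattering contributes a non-negative term, since $\eta'$ is increasing. In an eigenbasis of $U$, with eigenvalues $s_a^2$, we get
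\begin{equation}\label{eq_klein}
\tau(\eta(\widetilde U_K))-\tau(\eta(U))\geq\frac{\nu\Delta t}{d}\sum_{i,a,b}|(J_i)_{ab}|^2\big(\eta'(s_a^2)-\eta'(s_b^2)\big)(s_a^2-s_b^2).
\end{equation}
In the same basis, $\cI(U)=d^{-1}\sum_{i,a,b}|(J_i)_{ab}|^2(s_a-s_b)^2$.

For $\eta(z)=-2\sqrt z$, the product of the last two factors in \eqref{eq_klein} is $(s_a-s_b)^2(s_a^{-1}+s_b^{-1})$. Since $s_a^2\leq d\,\tau(U)$, combining this with \eqref{eq_transport_entropy} proves \eqref{eq_cell_entropy}.

For $\eta(z)=z\log z$, the product is at least $4(s_a-s_b)^2$, because the logarithmic mean of $s_a,s_b$ is at most their arithmetic mean. Every $B\in\cK$ with $\tau(B)=u_0$ satisfies $u_0\log u_0\leq\tau(B\log B)\leq u_0\log(du_0)$. The left-hand side of \eqref{eq_klein} is therefore at most $\tau(U)\log d$, which proves \eqref{eq_skew_bound}.
\end{proof}

\section{Additional material to Section~\ref{sec_convergence}}

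\subsection{Proof of Theorem~\ref{thm_smooth}}\label{pf_smooth}

We use the standard local theory \cite{Kato,Majda}. A symmetrizable hyperbolic system with smooth coefficients on an open state space has, for smooth periodic data with values in that space, a unique maximal smooth solution. The solution can be continued as long as it stays in a compact subset of the state space and is bounded in $H^3$. As in Strang's argument \cite{Strang}, a small consistency error will compensate for an inverse inequality, here the factor $\sqrt d$ in \eqref{eq_norms}.

\begin{proof}
All constants are independent of $N$, and $N$ is taken large. Sobolev norms of matrix fields are based on $\norm{\cdot}$. The embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$ on $\bT$ hold for Hilbert space valued functions, with constants independent of the space. With \eqref{eq_norms}, this gives
\begin{equation}\label{eq_moser}
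\norm{\cB_\mu(\partial^\beta A,\partial^\gamma B)}_{L^2}\leq C\sqrt d\,\norm{A}_{H^k}\norm{B}_{H^k}
\qquad(k\geq2,\ |\beta|+|\gamma|\leq k).
\end{equation}

\emph{Step 1: an approximate solution.} Let $r=\sqrt f$ and $R=Wr$, and choose $c>0$ with $r\geq3c$. By Lemma~\ref{lem_calculus}(a), $R$ and each of its $(t,\fx)$-derivatives are bounded in operator norm on $[0,T]\times\bT$. By part (b), $R-2cI$ differs from $(W\sqrt{r-2c})^2$ by $O(N^{-3/2})$ in operator norm. Hence $R\geq cI$.

The algebraic identity
\[
\tfrac12\cB_\mu(A,B)=A\circ(X_\mu\circ B)+B\circ(X_\mu\circ A)-X_\mu\circ(A\circ B)
\]
and parts (a) and (b) show that $\lVert\frac12\cB_\mu(Wg,W\varphi)-W(v_\mu g\varphi)\rVert\leq CN^{-2}|g||\varphi|$, where $v_0=1$. By the Leibniz rule,
\begin{equation}\label{eq_consistency}
RX_\mu R-W(v_\mu f)=O(N^{-2})\quad\text{in }\norm{\cdot},\text{ together with each }(t,\fx)\text{-derivative}.
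\end{equation}
Applying $W$ to \eqref{eq_kinetic}, we conclude that the residual
\[
\mathcal E=\sum_\mu\cB_\mu(R,\partial_\mu R)-Q_N(R^2)
\]
satisfies $\norm{\mathcal E}_{H^s}\leq CN^{-2}$ on $[0,T]$.

\emph{Step 2: the initial error.} By \eqref{eq_consistency} and \eqref{eq_norms}, $Wf_0\geq\frac14c^2I$. So \eqref{eq_system} has a maximal smooth solution $U=S^2$ with $S>0$. Put $D=S-R$ and $y(t)=\norm{D(t)}_{H^s}$.

At $t=0$, the field $S^2-R^2=SD+DR$ is $O(N^{-2})$ together with its spatial derivatives. Pairing it with $D$ gives $\norm{D}\leq CN^{-2}$ pointwise. For $\alpha\neq0$, differentiating $S^2-R^2=2R\circ D+D^2$ gives
\[
2S\circ\partial^\alpha D=\partial^\alpha(S^2-R^2)
-2\sum_{0<\beta\leq\alpha}\binom\alpha\beta\partial^\beta R\circ\partial^{\alpha-\beta}D
-\sum_{0<\beta<\alpha}\binom\alpha\beta\partial^\beta D\,\partial^{\alpha-\beta}D.
\]
We have $\norm{S\circ Z}\geq\frac c2\norm{Z}$ for $Z\in\cH$, and $\sqrt d\,N^{-2}$ is bounded. Induction on $|\alpha|$ therefore yields $y(0)\leq CN^{-2}$.

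\emph{Step 3: the error equation.} Consider a time interval $[0,t_*]\subset[0,T]$ on which the solution exists and $y\leq1/N$. There $\sqrt d\,y\leq CN^{-1/2}$, so $\frac c2I\leq S\leq CI$. System \eqref{eq_system} reads $\sum_\mu\cB_\mu(S,\partial_\mu S)=Q_N(S^2)$, and hence
\begin{equation}\label{eq_error}
\sum_\mu\cB_\mu(S,\partial_\mu D)=G:=Q_N(2R\circ D+D^2)-\sum_\mu\cB_\mu(D,\partial_\mu R)-\mathcal E.
\end{equation}
By Step 1 and \eqref{eq_moser}, $\norm{G}_{H^s}\leq C(y+N^{-2})$.

Since $R\geq cI$ has bounded derivatives, induction on the order of differentiation gives $\norm{Z}_{H^{s-1}}\leq C\norm{R\circ Z}_{H^{s-1}}$. We apply this to
\[
2R\circ\partial_tD=G-\sum_{i=1}^3\cB_i(S,\partial_iD)-2D\circ\partial_tD.
\]
By \eqref{eq_moser}, the last term has $H^{s-1}$ norm at most $CN^{-1/2}\norm{\partial_tD}_{H^{s-1}}$ and can be absorbed. Thus
\begin{equation}\label{eq_dt}
\norm{\partial_\mu D}_{H^{s-1}}\leq C(y+N^{-2})\qquad(\mu=0,\dots,3).
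\end{equation}
As $s-1\geq2$, it follows that $\partial_\mu S$, $A=S^{-1}$ and $\partial_\mu A$ are uniformly bounded in operator norm.

\emph{Step 4: the energy estimate.} For a spatial multi-index with $|\alpha|\leq s$, the field $V_\alpha=\partial^\alpha D$ satisfies
\[
\sum_\mu\cB_\mu(S,\partial_\mu V_\alpha)=G_\alpha:=\partial^\alpha G-\sum_\mu\sum_{0<\beta\leq\alpha}\binom\alpha\beta\cB_\mu\big(\partial^\beta R+\partial^\beta D,\ \partial^{\alpha-\beta}\partial_\mu D\big).
\]
The terms with $\partial^\beta R$ are controlled by \eqref{eq_dt}. In those with $\partial^\beta D$, at most $s-1$ derivatives in total fall on $\nabla_\fx D$ and $\partial_\mu D$, so \eqref{eq_moser} applies with $k=s-1$. Hence $\norm{G_\alpha}_{L^2}\leq C(y+N^{-2})$.

Pair the equation with $AV_\alpha A$, use \eqref{eq_second}, and integrate over $\bT$. This gives
\[
\frac{\mathrm d}{\mathrm dt}\int\tau(V_\alpha AV_\alpha)\intD\fx
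=\int\tau(AV_\alpha AG_\alpha)\intD\fx+\sum_\mu\int\tau\big(X_\mu V_\alpha(\partial_\mu A)V_\alpha\big)\intD\fx
\leq C(y^2+N^{-4}).
\]
The sum over $|\alpha|\leq s$ of the integrals on the left is comparable to $y^2$, uniformly in $N$. Gronwall's inequality and Step 2 give $y\leq CN^{-2}$ on $[0,t_*]$, with $C$ independent of $t_*$.

For large $N$ this bound is smaller than $1/(2N)$. By continuity and the continuation criterion, the solution exists on $[0,T]$ and satisfies $y\leq CN^{-2}$ there.

\emph{Step 5: conclusion.} By \eqref{eq_moser} and \eqref{eq_consistency}, $U-Wf=2R\circ D+D^2+(R^2-Wf)$ is $O(N^{-2})$ in $H^s$. The map $W$ is an isometry on degrees at most $N$, and the part of the smooth function $f$ of higher degree is $O(N^{-2})$. This proves the first estimate in \eqref{eq_rate}. The second follows from $|f_U-f_{Wf}|\leq\opn{U-Wf}\leq CN^{-3/2}$ and Lemma~\ref{lem_calculus}(c).
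\end{proof}

\subsection{Proof of Theorem~\ref{thm_rough}}\label{pf_rough}

\begin{proof}
On a cubic mesh, $\Delta t\leq\Delta x/3$ is the condition of Theorem~\ref{thm_scheme}. So $U_K^m\in\cK$ and $\sum_K|K|\tau(U_K^m)=1$ for all $m$.

Let $\phi$ solve the adjoint equation $\partial_t\phi+\fv\cdot\nabla_\fx\phi+Q(\phi)=0$ on $[0,t_k]$, with $\phi(t_k)=\varphi$. Its derivatives are bounded in terms of $\varphi$, $\sigma$ and $T$, and $\int\varphi\intD f(t_k)=\int\phi(0)\intD f_0$. Write $(\cdot)_K^m$ for evaluation at $(t_m,\fx_K)$, put $B_K^m=W\phi_K^m$, and define
\[
M^m=\sum_K|K|\tau(B_K^mU_K^m),\qquad
\Gamma^m=\sum_K|K|\tau\big(W(Q\phi)_K^m\,U_K^m\big),\qquad
\cI^m=\sum_K|K|\,\cI(U_K^m).
\]
Both bounds of Lemma~\ref{lem_calculus}(c) enter at the two ends of the time interval:
\begin{equation}\label{eq_ends}
M^0=\int\phi(0)\intD f_0+O(\Delta x+N^{-1}),\qquad
M^k=\int_{\bT}\inner{\varphi f^k}\intD\fx+O(\Delta x+N^{-1}).
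\end{equation}

Consider the step from $m$ to $m+1$, with $S_K=(U_K^m)^{1/2}$. The operator $\mathcal L_K$ is self-adjoint, and $\mathcal L_KW=W(Q+\nu\Delta_{\bS})$ with $Q$ evaluated at $\fx_K$. Thus \eqref{eq_relax} gives
\[
M^{m+1}=\sum_K|K|\tau(B_K^{m+1}\widetilde U_K)+\Delta t\,\Gamma^{m+1}+O(\nu\Delta t).
\]
Here and below, remainders are bounded by Lemma~\ref{lem_calculus}(a) and the last inequality in \eqref{eq_norms}. Summation by parts in \eqref{eq_transport} gives
\[
\sum_K|K|\tau(B_K^{m+1}\widetilde U_K)=\sum_K|K|\tau(B_K^{m+1}U_K^m)
+\Delta t\sum_K\sum_L\tau\big((B_L^{m+1}-B_K^{m+1})S_KX_{KL}^+S_K\big).
\]
If $L$ is the neighbor of $K$ in the direction $\pm\mathbf e_i$, then $X_{KL}^+=\Delta x^2X_i^\pm$, where $X_i^\pm$ are the positive and negative parts of $X_i$. Also $B_L^{m+1}-B_K^{m+1}=\pm\Delta x\,W(\partial_i\phi)_K^m+O(\Delta x^2)$ in operator norm. The right-hand side above therefore equals
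\[
M^m+\Delta t\sum_K|K|\Big[\tau\big(W(\partial_t\phi)_K^m\,U_K^m\big)+\sum_i\tau\big(W(\partial_i\phi)_K^m\,S_KX_iS_K\big)\Big]+O(\Delta t\,\Delta x).
\]
Lemma~\ref{lem_calculus}(d) and the adjoint equation now yield
\[
M^{m+1}-M^m=\Delta t\,(\Gamma^{m+1}-\Gamma^m)+\Delta t\,O\big(\Delta x+\nu+N^{-3/2}+N^{-2}\cI^m\big).
\]
The $\Gamma^m$ are bounded, so the first term sums to $O(\Delta t)$. Since $\cI(U)\leq N(N+2)\tau(U)$, the contribution of $\cI^0$ is also $O(\Delta t)$. Hence
\begin{equation}\label{eq_summed}
|M^k-M^0|\leq C\Big(\Delta x+\nu+N^{-3/2}+N^{-2}\Delta t\sum_{m=1}^k\cI^m\Big).
\end{equation}

It remains to bound the last sum. By the Cauchy--Schwarz inequality, $\sum_K|K|h(U_K^m)\in[-2,0]$. Summing \eqref{eq_skew_bound} and \eqref{eq_cell_entropy} over cells and time steps gives, respectively,
\[
\Delta t\sum_{m=1}^k\cI^m\leq\frac{T\log d}{4\nu\Delta t}
\qquad\text{and}\qquad
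\Delta t\sum_{m=1}^k\cI^m\leq\frac{\sqrt{d\,u_{\max}}}{\nu}.
\]
Together with \eqref{eq_ends} and \eqref{eq_summed}, this proves \eqref{eq_rough}.
\end{proof}

\end{document}
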